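# How Many Linear Classifiers Does It Take to Make Evasion Hard?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to build a filter is to block every instance that any one of several linear classifiers flags. Stevens and Lowd proved that evading such a filter at $k$ times the minimum cost can take exponentially many membership queries in the number $n$ of binary features. Their construction has $n/2k$ components, and they asked what happens with few components, consistent signs, or bounded weights. We answer these questions with upper and lower bounds. For fixed $k>1$ and $m\ge2$ components with integer weights of magnitude at most $W$, the logarithm of the query complexity has order $\tau\log(2n/\tau)$, where $\tau=\min\{n,(\Theta(\sqrt m\,W))^{m-1}\}$, once $\tau$ exceeds a constant. Two components with weights $O(n)$ make exhaustive search optimal. So do $(2+o(1))\log n/\log\log n$ components with weights in $\{-1,0,1\}$, and the constant 2 is best possible. With consistent signs and arbitrary real weights, the same formula holds with $\tau=\min\{n,m\}$.

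**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; F.2 [Analysis of Algorithms and Problem Complexity]

**Keywords:** Classifier evasion; membership queries; zero-sum sequences

## 1. INTRODUCTION

A deployed spam or fraud filter reveals something about itself with every decision. An attacker can submit trial messages, see which ones pass, and search for a disguise that changes the intended message as little as possible. A designer who combines several classifiers to frustrate this search needs to know how large the combination must be.

The ACRE framework of Lowd and Meek [11] measures the difficulty of the search by the number of queries needed to come within a factor $k$ of the cheapest disguise. Polynomially many suffice against one linear classifier on binary features when $k=2$ [11], and against convex-inducing classifiers on continuous features with $L_1$ costs [13]. Stevens and Lowd [16, Theorem 1] showed that disjunctions of linear classifiers on binary features behave differently. With $n/2k$ components that disagree about the signs of features, they force about $\binom{n/2-1}{n/2k}$ queries. They left open the case of few components and consistent signs, and suggested that bounds on the number of components or on the weights might permit efficient attacks. We know of no later work that settles these questions.

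In this paper, we replace their theorem with a trade-off between the number of components $m$, the weight bound $W$, and the number of queries. In effect, the attacker must guess a set of

$$\min\{n,\ (\Theta(\sqrt m\,W))^{m-1}\}$$

features, up to factors depending on $k$, and this is also enough. At the hard end of the trade-off, a deterministic attacker must try every instance of cost below $n/k$. That number is roughly the square of the earlier bound, and it is the exact query complexity. It is reached with two components, or with a sublogarithmic number of components whose weights are $-1$, $0$ or $1$.

We first review the framework and prove the hardness result. We then give a matching attack for bounded weights. Finally, we show that consistent signs change the picture: exponential hardness is still possible, but it takes $\Omega(n)$ components, however large the weights are.

## 2. ACRE LEARNING

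Instances are points of $\{0,1\}^n$, and the cost of an instance is its Hamming distance from the attacker's ideal instance $x^a$. We assume that $x^a$ is classified as positive. After complementing some features we may take $x^a=0$. We then identify an instance with its set of changes, so that its cost is $|x|$, and we write $\oplus$ for symmetric difference.

A negative instance of minimum cost is an *IMAC*. A negative instance with at most $k$ times that cost is a *$k$-IMAC*. The attacker is given one negative instance $x^-$ and may ask for the label of any instance. A class is *ACRE $k$-learnable* if polynomially many such queries suffice to find a $k$-IMAC. We allow randomized attacks that succeed with probability at least $2/3$, and we count queries in the worst case.

Let

$$B(n,t)=\sum_{1\le i\le t}\binom ni,\qquad r=\lceil n/k\rceil-1 .$$

For integers $1\le t\le n$ we have $(n/t)^t\le B(n,t)\le(en/t)^t$. *Exhaustive search* queries all $B(n,r)$ nonempty instances of cost below $n/k$ and returns the cheapest negative one. If there is none, then $x^-$ is already a $k$-IMAC.

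The attack of Lowd and Meek [11] repeatedly drops one change or trades two changes for one. Algorithm 1 is the same idea with a larger neighborhood. It runs for at most $n$ rounds, so it makes at most $nB(n,\rho)$ queries.

**Algorithm 1** LocalSearch$(x^-,\rho)$

```
y ← x⁻
while some x with |x ⊕ y| ≤ ρ and |x| < |y| is negative do
    y ← x
end while
return y
```

## 3. EVADING POLYTOPES WITH FEW COMPONENTS

**Definition.** A *disjunction of $m$ linear classifiers* labels $x$ as negative exactly when all $m$ components do. Equivalently, its negative class is $\{x: Ax\ge b\}$ for an $m\times n$ matrix $A$, where vector inequalities are coordinatewise. It has *weight bound $W$* if the entries of $A$ are integers in $[-W,W]$.

The rows of $A$ are the weight vectors of the components, up to a change of sign in each column. Strict and weak inequalities are interchangeable because the instance space is finite. For an integer $W\ge1$, let $Q(n,m,W,k)$ be the number of queries needed to find a $k$-IMAC for this class.

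Several related oracle problems have been studied. Abasi et al. [1] learn a single halfspace with weights in $\{0,\dots,W\}$ from $n^{O(W)}$ queries. Messana et al. [12] prove an $\Omega(n^{1/\varepsilon})$ lower bound for $(1-\varepsilon)$-approximation under one hidden knapsack constraint. Esmer et al. [6] determine the exponential cost of approximate minimization over an arbitrary monotone family. None of these gives the dependence on the number of hidden halfspaces.

### 3.1 Isolating Two Instances

Our hard classifiers have only two negative instances. We build them from the following objects. Fix $W\ge1$.

**Definition.** A nonempty sequence of integer vectors in $[-W,W]^m$ is *rigid* if its sum is $0$ and no nonempty proper subsequence has sum $\ge0$. We call $m$ its dimension.

**Lemma 1.** *If there is a rigid sequence of dimension $m$ and length $|y\oplus z|$, then some disjunction of $m$ linear classifiers with weight bound $W$ has negative class exactly $\{y,z\}$.*

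*Proof.* Assign the vectors of the sequence to the features $j\in y\oplus z$, calling them $v_j$. Give every other feature the vector $v_j=(-1,\dots,-1)$. Declare $x$ negative when $\sum_{j\in x\oplus y}v_j\ge0$. This is a system $Ax\ge b$ with columns $\pm v_j$, and both $y$ and $z$ satisfy it.

Suppose that $x$ is negative. The part of $x\oplus y$ inside $y\oplus z$ has nonnegative sum, so it is empty or all of $y\oplus z$. In both cases its sum is $0$, so $x\oplus y$ contains no other feature. □

A rigid sequence is a minimal zero-sum sequence with a stronger minimality property. We need one of every length up to a large bound. The next lemma supplies the flexibility in length, in the spirit of the inductive construction of Plagne and Tringali [15].

**Lemma 2.** *Suppose there is a rigid sequence of dimension $m$ and length $L$. Then for each $h\ge0$ there are rigid sequences of dimension $m+h$ and of every integer length in $[L,(1+W/2)^hL]$.*

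*Proof.* By induction on $h$, it suffices to obtain length $L+s$ in dimension $m+1$ for every integer $0\le s\le W\lceil L/2\rceil$.

Negating all vectors preserves rigidity, as one sees by passing to complementary subsequences. We may therefore assume that at least $\lceil L/2\rceil$ vectors have last coordinate $a_j\ge0$. Choose integers $c_j\in[0,W]$ for these vectors, and $c_j=0$ for the rest, with $\sum_jc_j=s$. Replace each last coordinate $a_j$ by the two coordinates $(a_j-c_j,\,c_j)$, and append $s$ copies of $(0,\dots,0,1,-1)$. All entries lie in $[-W,W]$, and the sum is $0$.

Consider a subsequence with nonnegative sum. Adding the last two coordinates shows that it contains none or all of the old vectors. If it contains none, the last coordinate forces it to be empty. If it contains all, the next-to-last coordinate forces it to contain all $s$ new vectors. □

This lemma gains a factor of order $W$ per dimension. To gain a further factor of order $\sqrt m$, we use the triangular relation between parities and monomials. That idea comes from the ill-conditioned matrices of Håstad [8] and Alon and Vũ [2].

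**Lemma 3.** *For each $d\ge3$ there is a rigid sequence of dimension $d+1$ whose length $L_d$ satisfies*

$$L_3\le60W^3,\qquad L_{d+1}\le(d+3)WL_d,\qquad L_d\ge\big(\sqrt{d+1}\,W/24\big)^d .$$

*Proof.* Identify a nonnegative integer with the set of positions of its binary ones, so that $u\subseteq l$ implies $u\le l$. Write $[\cdot]$ for an indicator. For $0\le j,l\le d$, define vectors indexed by $u\in\{0,\dots,d\}$:

$$\mu_l(u)=[u\subseteq l],\qquad \psi_j(u)=(-1)^{|u\setminus j|},\qquad \omega_j(u)=[j\subseteq u]\,\psi_j(u).$$

For a bit position $i\in j$, also let $\psi_{j,i}(u)=[i\notin u]\,\psi_j(u)$. Summing over the subsets of $l$ gives

$$\psi_j\cdot\mu_l=2^{|l|}[l\subseteq j],\qquad \psi_{j,i}\cdot\mu_l=2^{|l\setminus\{i\}|}[l\subseteq j],\qquad \omega_j\cdot\mu_l=[l=j].$$

By the last identity, every integer vector has a unique expansion $\eta=\sum_lq_l\mu_l$, with integer coefficients $q_l=\omega_l\cdot\eta$. We impose $d$ equations of the form $f\cdot\eta=0$.

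*Case $W\ge4$.* Let $V=\lfloor W/2\rfloor-1\ge W/5$, and take $f=V\psi_{j-1}-\omega_j$ for $1\le j\le d$. These vectors have integer entries of magnitude at most $W/2$. The equations read

$$q_j=V\sum_{l\subseteq j-1}2^{|l|}q_l ,\tag{1}$$

and $q_0$ is free.

*Case $W\le3$.* Let $J=\{3,5,6,7,9,\dots\}$ be the integers with at least two binary ones. Each $j\in J\setminus\{3\}$ shares a bit $i$ with its predecessor $p$ in $J$. Indeed, if $p=j-1$ they share the leading bit, and otherwise $p=j-2$ and both are odd. Take the following $d$ vectors:

- $f=\tfrac12\omega_0$;
- $f=\tfrac12\omega_0+\omega_j$, for $j\le d$ with $|j|=1$;
- $f=\tfrac12\psi_{p,i}+\tfrac12(-1)^{|j|-1}\omega_{2^i}-\omega_j$, for $j\in J$ with $3<j\le d$.

All their entries are $\pm\frac12$. For the third kind, the entry at $u$ is $\frac12\psi_p(u)$ if $i\notin u$, and $(-1)^{|u|+|j|}(\frac12-[j\subseteq u])$ if $i\in u$. The equations say that $q_l=0$ for $l\notin J$ and that

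$$q_j=\sum_{l\in J,\ l\subseteq p}2^{|l\setminus\{i\}|-1}q_l\qquad(j\in J,\ j>3),\tag{2}$$

and $q_3$ is free.

*The sequence.* Both recurrences have nonnegative integer coefficients. Set the free coefficient to 1 and call the resulting nonnegative vector $\xi$. The integer solutions are exactly the integer multiples of $\xi$. List the chosen vectors as $f_1,\dots,f_d$, and let $F$ be the matrix with the $d+1$ rows

$$2f_1,\quad f_2-f_1,\quad\dots,\quad f_d-f_{d-1},\quad-2f_d .$$

In both cases its entries are integers in $[-W,W]$. Take $\xi(u)$ copies of column $u$, for each $u$. Their sum is $F\xi=0$. A subsequence with nonnegative sum corresponds to an integer vector $0\le\eta\le\xi$ with

$$0\le f_1\cdot\eta\le\dots\le f_d\cdot\eta\le0 .$$

Hence $\eta\in\{0,\xi\}$, and the sequence is rigid.

*Its length.* We have $L_d=\sum_{l\le d}2^{|l|}q_l$, where the $q_l$ do not depend on $d$. Since $q_{d+1}\le WL_d$ and $2^{|d+1|}\le d+2$, we get $L_{d+1}\le(d+3)WL_d$. In the first case this holds from $L_0=1$ onward, and in the second case $L_3=4$. Thus $L_3\le60W^3$.

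Let $\sigma=\sum_{j\le d}|j|$. Keeping only the term $l=j-1$ in (1) gives $L_d\ge V^d2^\sigma$. Keeping only $l=p$ in (2) gives

$$L_d\ge\prod_{j\in J,\ j\le d}2^{|j|-2}\ge4^{-d}2^\sigma .$$

In both cases $L_d\ge(W/12)^d2^\sigma$. Bit $i$ is set in at least $(d+1-2^i)/2$ of the integers $0,\dots,d$. Summing over $0\le i<\lfloor\log_2(d+1)\rfloor$ gives $\sigma\ge\frac{d+1}2(\log_2(d+1)-2)$. Therefore $2^\sigma\ge(\sqrt{d+1}/2)^d$, which proves the last bound. □

**Lemma 4.** *There is an absolute constant $\alpha>0$ such that, for all $m\ge2$ and $W\ge1$, rigid sequences of dimension $m$ exist in every positive integer length up to*

$$\Gamma=\Gamma(m,W)=\max\big\{(1+W/2)^{m-1},\ (\alpha\sqrt m\,W)^{m-1}\big\}.$$

*Proof.* A single zero vector is rigid in dimension 1, so Lemma 2 gives every length up to $(1+W/2)^{m-1}$. Let $m_0$ be a sufficiently large absolute constant, and put $\alpha=\min\{1/48,\ 1/(2\sqrt{m_0})\}$. Nothing more is needed when $m<m_0$.

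Let $m\ge m_0$ and $N\le(\sqrt m\,W/48)^{m-1}$. Since $(1+W/2)^{m-1}\ge(W/2)^3(3/2)^{m-4}\ge60W^3$, we may assume $N\ge L_3$. Take the largest $d\in[3,m-1]$ with $L_d\le N$, and put $h=m-1-d$. By Lemma 2, it suffices to show that $N\le(1+W/2)^hL_d$.

If $h\ge\sqrt m$, then the maximality of $d$ gives

$$N<L_{d+1}\le(m+1)WL_d\le\tfrac W2\big(\tfrac32\big)^{h-1}L_d\le(1+W/2)^hL_d .$$

If $h<\sqrt m$, then $d+1\ge m/2$, and

$$(1+W/2)^hL_d\ge(W/24)^{m-1}(m/2)^{(m-1-\sqrt m)/2}\ge(\sqrt m\,W/48)^{m-1}\ge N.\qquad\square$$

### 3.2 Hardness Results

**Theorem 1.** *Let $m\ge2$, $W\ge1$ and $k\ge1$.*

1. *For every integer $t\ge1$ with $kt<n$ and $(k+1)t+1\le\Gamma(m,W)$,*
$$Q(n,m,W,k)\ge\tfrac23B(n,t)-1 .$$
2. *If $\Gamma(m,W)\ge n$, then $\frac23B(n,r)-1\le Q(n,m,W,k)\le B(n,r)$, and the deterministic query complexity is exactly $B(n,r)$.*

*Proof.* For part 2, take $t=r$; the case $r=0$ is trivial. In both parts, let $x^-$ be a fixed set of size $\lfloor kt\rfloor+1\le n$. Every $z$ with $1\le|z|\le t$ satisfies

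$$1\le|x^-\oplus z|\le\min\{n,(k+1)t+1\}\le\Gamma .$$

Lemmas 1 and 4 give a classifier $c_z$ with negative class $\{x^-,z\}$. Its only $k$-IMAC is $z$. Our class also contains a classifier $c_*$ whose only negative instance is $x^-$, given by $m$ copies of the inequality $-|x\oplus x^-|\ge0$.

Fix the random choices of an attack that makes at most $q$ queries, and run it on $c_*$. Its queries and output name at most $q+1$ instances. For every other $z$, the run on $c_z$ is identical and fails. Averaging over the $B(n,t)$ choices of $z$ and over the random choices gives $2/3\le(q+1)/B(n,t)$.

A correct deterministic attack must output $x^-$ on $c_*$, so it must query every $z$. Exhaustive search gives the upper bounds. □

Since $\Gamma(2,2n)>n$, two components with weight bound $2n$ already force exhaustive search, for every $k$.

For conjunctions no such trade-off arises when a single negative instance is given. A component with weights $\pm1$ can have any one point as its negative class, so two of them produce $c_z$.

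## 4. BOUNDED WEIGHTS

We now show that local search, with a radius of the same form as $\Gamma$, always succeeds.

### 4.1 Finding a Cheaper Instance Nearby

The first tool bounds the length of a minimal zero-sum sequence. The bound is not new. Kuhlmann et al. [9] derive it, with an unspecified constant, from the recently announced Euclidean Steinitz theorem [14]. To avoid depending on that announcement, we give a derivation from Chobanyan's rearrangement [3], the usual count of partial sums, and the following result.

**Fact** (Kulkarni, Reis and Rothvoss [10, Theorem 1]). *For any $v_1,\dots,v_N\in\mathbb R^d$ of Euclidean norm at most 1, there are random signs $\epsilon_i$ such that $\mathbb E\exp\big(\langle\sum_{i\le j}\epsilon_iv_i,\theta\rangle^2/100\big)\le2$ for every $j$ and every unit vector $\theta$.*

**Lemma 5.** *Every sequence of integer vectors in $[-W,W]^d$ with sum $0$ can be partitioned into zero-sum subsequences of length at most $(146\sqrt d\,W)^d$.*

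*Proof.* It suffices to bound the length $N$ of a zero-sum sequence that has no nonempty proper zero-sum subsequence. Order it so as to minimize $X=(\sum_{j=1}^N\|P_j\|^2)^{1/2}$, where $P_j=v_1+\dots+v_j$.

Let $S_j=\sum_{i\le j}\epsilon_iv_i$. Since $\|v_i\|\le\sqrt d\,W$, the Fact and $e^s\ge1+s$ give $\mathbb E\|S_j\|^2\le100d^2W^2$. Fix signs with $\sum_j\|S_j\|^2\le100d^2W^2N$.

Now list the vectors with sign $+$ in their old order, followed by those with sign $-$ in reverse order. The partial sum ending at $v_j$ becomes $(P_j+S_j)/2$ if $\epsilon_j=1$, and $v_j-(P_j-S_j)/2$ otherwise. By minimality and the triangle inequality,

$$X\le X/2+5dW\sqrt N+\sqrt d\,W\sqrt N .$$

So $X\le12dW\sqrt N$, and at least $N/2$ of the $P_j$ have norm at most $17dW$.

The points $P_1,\dots,P_N$ are distinct, since a repetition would give a proper zero-sum subsequence. The unit cubes centered at the short ones have disjoint interiors and lie in a ball of radius $17.5\,dW$. Hence

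$$N/2\le(2\pi e/d)^{d/2}(17.5\,dW)^d\le(73\sqrt d\,W)^d.\qquad\square$$

The second tool moves a small fraction of the way toward an optimal instance and then rounds. Rounding a vertex that has few fractional coordinates is a standard step for knapsack problems [7]. Given $y$, we call $A(y\oplus X)-Ay$ the *effect* of a set $X$ of features. Effects add over disjoint sets.

**Lemma 6.** *Let $k>1$, and let $y,z$ be negative instances with $|y|>k|z|$. Suppose that $y\oplus z$ is partitioned into blocks of size at most $g$, and that $P$ is a set of $p$ rows such that:*

- *toggling any union of blocks in $y$ leaves every row outside $P$ satisfied;*
- *on the rows in $P$, the effect of each block is entirely nonnegative or entirely nonpositive.*

*Then some negative instance $x$ has $|x|<|y|$ and $|x\oplus y|\le2k(p+2)g/(k-1)$.*

*Proof.* Let $\gamma=|y|-|z|$ and $E=(p+2)g$. Then $|y\oplus z|\le|y|+|z|\le\gamma\frac{k+1}{k-1}$. If $\gamma\le E$, take $x=z$.

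Otherwise let $\lambda=E/\gamma<1$. Give each block a coefficient in $[0,1]$, and consider $p+2$ weighted totals: the effects on the rows in $P$, the change in cost, and the number of features. Require each total to equal $\lambda$ times its value for all of $y\oplus z$. Setting every coefficient to $\lambda$ meets these requirements, so they define a nonempty polytope. At a vertex, at most $p+2$ coefficients are fractional.

Round a fractional coefficient up if its block has nonnegative effect on $P$, and down otherwise. Toggle the selected blocks in $y$ to obtain $x$. On the rows in $P$ we have $Ax\ge(1-\lambda)Ay+\lambda Az\ge b$, so $x$ is negative.

Before rounding, the change in cost was $-E$ and the number of features was at most $E\frac{k+1}{k-1}$. Rounding alters each of these by less than $E$. Thus $|x|<|y|$ and $|x\oplus y|\le2kE/(k-1)$. □

### 4.2 Evading Bounded-Weight Disjunctions

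Splitting the difference of two solutions into short zero-sum pieces is a familiar technique in integer programming [4, 5]. Applied to all $m$ rows, it gives pieces whose length grows as $W^m$. To match Theorem 1, we apply it to only $m-1$ rows and let the approximation factor pay for the last one.

**Theorem 2.** *Let $m\ge2$, $k>1$ and $D=(146\sqrt m\,W)^{m-1}$. For every disjunction of $m$ linear classifiers with weight bound $W$, LocalSearch with radius $6kD/(k-1)$ returns a $k$-IMAC. Hence*

$$Q(n,m,W,k)\le n\,B\!\left(n,\frac{6kD}{k-1}\right).$$

*Proof.* Let $z$ be an IMAC, and let $y$ be negative with $|y|>k|z|$. For each feature in $y\oplus z$, record its effect on the first $m-1$ rows. These vectors sum to $\delta$, where $\delta_i=(Az-Ay)_i$. For each $i<m$, append $|\delta_i|$ copies of $-\operatorname{sign}(\delta_i)e_i$, where $e_i$ is the $i$th unit vector.

The resulting sequence has sum $0$. Partition it by Lemma 5 and discard the appended vectors. This divides $y\oplus z$ into blocks of size at most $D$.

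The effect of a union of blocks on row $i<m$ is minus the $i$th coordinate of the sum of the vectors discarded from them. It therefore lies between $0$ and $\delta_i$. The value of row $i$ stays between $(Ay)_i$ and $(Az)_i$, so the row remains satisfied.

Apply Lemma 6 with $P$ consisting of the last row, for which the sign condition is automatic. It gives a cheaper negative instance within distance $6kD/(k-1)$, so the search does not stop at $y$. □

**Corollary 3.** *Fix $k>1$, let $m\ge2$, and write $Q=Q(n,m,W,k)$. Put $\tau_-=\min\{n,\Gamma\}$ and $\tau_+=\min\{n,D\}$. If $\Gamma\ge k+2$ and $n$ is large enough in terms of $k$, then*

$$\Omega\big(\tau_-\log(2n/\tau_-)\big)\le\log Q\le O\big(\tau_+\log(2n/\tau_+)\big),$$

*with constants depending only on $k$. Moreover:*

1. *If $m$ and $W$ are functions of $n$, then $Q$ is polynomial in $n$ exactly when both are bounded.*
2. *For fixed $m$ and any $W\ge2k+2$, $\log Q=\Theta(\tau\log(2n/\tau))$ with $\tau=\min\{n,W^{m-1}\}$. Thus $Q=2^{\Omega(n)}$ exactly when $W=\Omega(n^{1/(m-1)})$.*
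3. *Fix $W\ge1$ and $0<\varepsilon<2$. If $m\ge(2+\varepsilon)\frac{\log n}{\log\log n}$ and $n$ is large, exhaustive search is optimal in the sense of Theorem 1. If $m\le(2-\varepsilon)\frac{\log n}{\log\log n}$, then $\log Q\le n^{1-\varepsilon/2+o(1)}$.*

*Proof.* Apply Theorem 1 with $t=\min\{r,\lfloor(\Gamma-1)/(k+1)\rfloor\}$. Then $t\ge1$, $t=\Theta(\tau_-)$ and $n/t>k$. The estimates for $B$ give the lower bound, and with Theorem 2 they give the upper bound.

For part 1, if $m$ and $W$ are bounded then so is $D$. Otherwise $\Gamma$ is unbounded, and Theorem 1 applies with any fixed $t$ for infinitely many $n$.

For part 2, we have $\Gamma\ge k+2$, and both $\Gamma$ and $D$ are $\Theta(W^{m-1})$.

For part 3, both $\log\Gamma$ and $\log D$ equal $\frac12m\log m+O(m)$. At $m=(c+o(1))\log n/\log\log n$, this is $(c/2+o(1))\log n$. □

## 5. CONSISTENT SIGNS

Rigid sequences rely on features that help with one component and hurt with another. We now exclude such features, which is the case singled out as open in [16, Section 3.1].

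**Definition.** A disjunction has *consistent signs* if each column of $A$ is entirely nonnegative or entirely nonpositive. Let $Q_{\rm con}(n,m,k)$ be the query complexity of this class, with arbitrary real weights and with the signs unknown to the attacker.

### 5.1 Dependence on the Number of Components

The lower bound below uses the hidden-set family of Esmer et al. [6], written with one linear classifier per hidden feature.

**Theorem 4.** *For $k>1$ and every integer $1\le t\le m$ with $kt<n$,*

$$\frac23\Big(\frac n{kt}\Big)^t-1\le Q_{\rm con}(n,m,k)\le n\,B\!\left(n,\frac{2k(m+2)}{k-1}\right).$$

*Hence, for fixed $k$ and large $n$, $\log Q_{\rm con}=\Theta(\tau\log(2n/\tau))$ with $\tau=\min\{n,m\}$.*

*Proof.* For the upper bound, run LocalSearch and apply Lemma 6 with single features as blocks and all $m$ rows in $P$.

For the lower bound, let $s=\lfloor kt\rfloor+1$, and let $G$ be a uniformly random set of $t$ features. For each $j\in G$, impose $|x|+s\,x_j\ge s$, repeating a row if $t<m$. An instance is negative exactly when $|x|\ge s$ or $G\subseteq x$. Let $x^-$ contain all features. Every $k$-IMAC has size at most $kt$ and contains $G$.

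Fix the random choices of a $q$-query attack, and run it on the classifier with negative class $\{x:|x|\ge s\}$. It can succeed for $G$ only if a query or the output of this run has size at most $kt$ and contains $G$. This has probability at most $(q+1)(kt/n)^t$, which proves the lower bound.

For the final claim, take $t=\min\{m,\lfloor n/2k\rfloor\}$. □

### 5.2 A Sharper Attack

For fixed $m$, Theorem 4 places the exponent of $n$ between $m$ and about $2m$ when $k$ is large. Sampling the changes to be removed closes this gap asymptotically.

**Theorem 5.** *For $k\ge64$, $Q_{\rm con}(n,m,k)\le2^{O(m)}\,n\,B(n,m+64m/k)$. In particular, for fixed $m$ and fixed $k>64m$, the query complexity lies between $\Omega(n^m)$ and $O(n^{m+1})$.*

*Proof.* Let $t=m+\lfloor64m/k\rfloor\le2m$. First query all nonempty sets of size at most $t$, and return the cheapest negative one if there is any. Otherwise an IMAC $z$ has $|z|>64m/k$. Starting from $y=x^-$, perform $6n$ trials of the following form.

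1. Pass once through $y$, dropping each change whose removal leaves the instance negative.
2. Put each feature of $y$ in a set $R$ independently with probability $\beta=\min\{1,32m/|y|\}$.
3. If $|R|\le64m$, query $(y\setminus S)\cup T$ for all $S\subseteq R$ and all $|T|\le t$, and move to the cheapest negative instance among these.

The number of queries is as claimed. We show that if $|y|>k|z|$ after step 1, then step 3 lowers the cost with probability at least $1/2$. The expected number of trials needed to reach a $k$-IMAC is then at most $2n$, and Markov's inequality completes the proof.

Let $Y=y\setminus z$ and $Z=z\setminus y$. A feature with a nonpositive column can always be dropped, so all columns in $Y\cup Z$ are nonnegative. Since $|y|>64m$, we have $\lambda:=2\beta=64m/|y|<1$.

*Choosing $T$.* Among the $\theta\in[0,1]^Z$ with $A\theta=\lambda AZ$, take a vertex that minimizes $\sum_j\theta_j$. It has at most $m$ fractional coordinates, and $\sum_j\theta_j\le\lambda|Z|<64m/k$. Its support $T$ therefore satisfies $|T|\le t$ and $AT\ge\lambda AZ$.

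*Choosing $S$.* Fix a row $i$ and list $Y$ by decreasing weight in that row. Let $N_j$ be the number of elements of $R$ among the first $j$ features. Since $1+\beta\le2^\lambda$, the process $2^{N_j-\lambda j}$ is a nonnegative supermartingale starting at 1. Put $h_i=\lceil\max_{j\ge0}(N_j-\lambda j)\rceil$. The maximal inequality gives $\Pr(h_i>a)\le2^{-a}$ for integers $a\ge0$, so $\mathbb Eh_i\le2$.

For each row $i$, mark the first $h_i$ elements of $R\cap Y$ in that row's order. Let $S$ consist of the unmarked elements of $R\cap Y$. In every row's order, $S$ contains at most $\lambda j$ of the first $j$ features. Summation by parts gives $AS\le\lambda AY$. Consequently,

$$A\big((y\setminus S)\cup T\big)\ge(1-\lambda)Ay+\lambda Az\ge b .$$

*Comparing costs.* The variable $|R|$ has mean $32m$, and $|R\cap Y|$ has mean at least $32m(1-1/k)\ge31m$. Both have variance at most $32m$. By the inequalities of Chebyshev and Markov, the events

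$$|R|>64m,\qquad|R\cap Y|\le10m,\qquad\textstyle\sum_ih_i\ge8m$$

have total probability at most $\frac1{32}+\frac{32}{441}+\frac14<\frac12$. If none occurs, then $|S|>2m\ge|T|$, and step 3 finds a cheaper negative instance. □

## 6. CONCLUSION

The difficulty of evading a disjunction of linear classifiers depends on how far its components can cancel one another. With conflicting signs, each new component multiplies the size of the set that the attacker must guess. Two components with weights $O(n)$, or about $2\log n/\log\log n$ components with weights in $\{-1,0,1\}$, then leave nothing better than exhaustive search. With consistent signs, that size grows only linearly in the number of components.

Some gaps remain. The constants $\alpha$ and 146 are far apart. Apart from the exhaustive-search regime and Theorem 5, our bounds match only for fixed $k>1$, so the behavior as $k$ approaches 1 or grows with $n$ is not determined. The lower bounds also concern the worst classifier in each class, and a trained ensemble may be much easier to evade.
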